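\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}

\title[Deviations for chiral non-Hermitian matrices: a short proof]{A short proof of the deviation theorems for extremal eigenvalues of chiral non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the maximally non-Hermitian chiral ensemble with parameters $n$ and $v$, where $v/n\to\alpha\in[0,\infty]$, Ma and Wang determined large and moderate deviation probabilities of the largest and the smallest nonzero eigenvalue modulus. We give a short proof of their four theorems under the original hypotheses, with one misprint corrected. The proof combines the known description of the moduli by products of two gamma variables with one change of measure whose error is uniform in $v$. It uses no asymptotics of Bessel functions and treats bounded and unbounded $v$ together.
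\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60F10, 15B52

\section{Introduction}

The eigenvalue moduli of a complex Ginibre matrix are distributed, as a set, like independent random variables. This observation of Kostlan \cite{Kostlan} underlies the Gumbel limit for the spectral radius, which Rider \cite{Rider} proved for the Ginibre ensemble and Chafa\"i and P\'ech\'e \cite{CP} extended to a class of radial Coulomb gases. The present paper concerns the tails of the extremal moduli in a chiral version of the Ginibre ensemble.

Fix integers $n\ge1$ and $v\ge0$. Let $\Phi$ and $\Psi$ be independent $(n+v)\times n$ matrices whose entries are independent centered complex Gaussian variables with mean square modulus $1/n$. The Dirac matrix
$$\mathcal D=\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix}$$
is the maximally non-Hermitian case ($\tau=0$) of Osborn's model \cite{Osborn} for quantum chromodynamics. Apart from $v$ zeros, its eigenvalues are $\pm\zeta_1,\dots,\pm\zeta_n$, where $(\zeta_1,\dots,\zeta_n)$ has density
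\begin{equation}\label{density}
C\prod_{1\le j<k\le n}|z_j^2-z_k^2|^2\prod_{j=1}^n|z_j|^{2(v+1)}K_v(2n|z_j|^2),\qquad \operatorname{Re}z_j>0.
\end{equation}
Here $K_v$ is the modified Bessel function of the second kind. We only need its integral representation \cite[10.32.10]{Olver}, in the form
\begin{equation}\label{bessel}
2t^{v/2}K_v(2\sqrt t)=\int_0^\infty y^{v-1}e^{-y-t/y}\,dy,\qquad t>0.
\end{equation}
The quantities of interest are
$$X_{(n)}=\Big(\frac n{n+v}\Big)^{1/2}\max_{1\le j\le n}|\zeta_j|^2,\qquad X_{(1)}=\Big(\frac n{n+v}\Big)^{1/2}\min_{1\le j\le n}|\zeta_j|^2 .$$

Chang, Jiang and Qi \cite{CJQ} carried Kostlan's reduction over to \eqref{density} and showed that $X_{(n)}$ has Gumbel fluctuations near $1$. Ma and Wang found the deviation probabilities of $X_{(n)}$ and $X_{(1)}$ in \cite{MW}, and the rate of convergence to the Gumbel law in \cite{MW2}. Ma and Meng \cite{MM1} then obtained upper deviations of the rightmost eigenvalue from the correlation kernel. The last three papers all rely on asymptotic expansions of $K_v$, and they argue separately for small and large $v$. For radial Coulomb gases with a fixed potential, sharp upper tails appear in \cite{MM2} and hole probabilities in \cite{Charlier}. In \eqref{density}, however, the potential varies with both $n$ and $v$.

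Our purpose is to give a simpler proof of the results of \cite{MW}, which are Theorems \ref{T1}--\ref{T4} below. In all four, $(\zeta_1,\dots,\zeta_n)$ has density \eqref{density} and $v=v(n)$ satisfies
$$\alpha_n:=v/n\longrightarrow\alpha\in[0,\infty].$$
Formulas in $\alpha$ are extended to $\alpha=0$ and $\alpha=\infty$ by continuity.

\subsection{Large deviation probabilities for $X_{(n)}$ and $X_{(1)}$}
For $x>0$ put
$$\kappa=\kappa_\alpha(x)=\frac{2(1+\alpha)x^2}{\alpha+\sqrt{\alpha^2+4(1+\alpha)x^2}} .$$

\begin{thm}\label{T1}
We have
\begin{align*}
\lim_{n\to\infty}\frac1n\log\PP(X_{(n)}\ge x)&=-I^{(r)}_\alpha(x),\qquad x>1,\\
\lim_{n\to\infty}\frac1{n^2}\log\PP(X_{(n)}\le x)&=-I^{(l)}_\alpha(x),\qquad 0<x<1,
\end{align*}
where
\begin{align*}
I^{(r)}_\alpha(x)&=\alpha\log\frac{1+\alpha}{\kappa+\alpha}+2(\kappa-\log x-1),\\
I^{(l)}_\alpha(x)&=\Big(\alpha+\frac{\alpha^2}2\Big)\log\frac{1+\alpha}{\kappa+\alpha}-\log x-\frac{(\alpha+3-\kappa)(1-\kappa)}2 .
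\end{align*}
\end{thm}

\begin{thm}\label{T2}
For every $x>0$,
$$\lim_{n\to\infty}\frac1{n^2}\log\PP(X_{(1)}\ge x)=-\widehat J_\alpha(x),$$
where
$$\widehat J_\alpha(x)=\begin{cases}
\frac{\alpha^2}2\log\big(1+\frac\kappa\alpha\big)+\frac{\kappa^2-\alpha\kappa}2,&x<1,\\[4pt]
\frac{\alpha(\alpha+2)}2\log\big(1+\frac1\alpha\big)-\alpha\log\big(1+\frac\kappa\alpha\big)+2\kappa-\frac{3+\alpha}2-\log x,&x\ge1.
\end{cases}$$
\end{thm}

\subsection{Moderate deviation probabilities for $X_{(n)}$ and $X_{(1)}$}
We write $a_n\ll b_n$ if $a_n/b_n\to0$ and $a_n\sim b_n$ if $a_n/b_n\to1$. In the next two theorems $x>0$ is fixed and $(l_n)$ is a positive sequence.

\begin{thm}\label{T3}
If $(\log n)/n\ll l_n^2\ll1$, then
$$\lim_{n\to\infty}\frac1{nl_n^2}\log\PP(X_{(n)}\ge1+l_nx)=-\frac{2(1+\alpha)}{2+\alpha}x^2 .$$
If $(\log n)/n\ll l_n^3\ll1$, then
$$\lim_{n\to\infty}\frac1{n^2l_n^3}\log\PP(X_{(n)}\le1-l_nx)=-\frac{4(1+\alpha)^2}{3(2+\alpha)^2}x^3 .$$
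\end{thm}

\begin{thm}\label{T4}
\begin{enumerate}
\item If $v=O(\sqrt{n\log n})$ and $(\log n)/n\ll l_n^2\ll1$, then
\begin{equation}\label{minquad}
\lim_{n\to\infty}\frac1{n^2l_n^2}\log\PP(X_{(1)}\ge l_nx)=-\frac{x^2}2 .
\end{equation}
\item If $\sqrt{n\log n}\ll v\ll n$, then \eqref{minquad} holds for $v/n\ll l_n\ll1$, and
\begin{multline}\label{mincrit}
\lim_{n\to\infty}\frac1{v^2}\log\PP\Big(X_{(1)}\ge\frac vnx\Big)\\
=-\frac12\log\frac{1+\sqrt{1+4x^2}}2-\frac{1+x^2-\sqrt{1+4x^2}}2 .
\end{multline}
\item If $\alpha\in(0,\infty]$ and $(\log n)/n\ll l_n^4\ll1$, then
$$\lim_{n\to\infty}\frac1{n^2l_n^4}\log\PP(X_{(1)}\ge l_nx)=-\frac{(1+\alpha)^2}{4\alpha^2}x^4 .$$
\end{enumerate}
\end{thm}

\begin{rmk}
In the statement of \cite[Theorem 4]{MW}, a misplaced parenthesis puts the algebraic terms of \eqref{mincrit} inside the logarithm. The value in \eqref{mincrit} is the one reached at the end of the proof there.
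\end{rmk}

The proof runs as follows. The numbers $n^2|\zeta_j|^4$ may be replaced by independent products of two gamma variables, of shapes $j$ and $j+v$. We write the threshold for such a product as $k(k+v)$, with $k$ real, and move the two shapes to $k$ and $k+v$. Both shapes move by the same amount, so the likelihood ratio is a constant times a power of the product itself. One formula then gives matching upper and lower bounds for both tails, uniformly in $v$. We keep the exponent as an integral, in which form it is easy to sum over $j$ and to expand near $x=1$ and $x=0$.

\begin{rmk}
The ingredients have the following sources. Products of gamma variables describe the moduli for products of Ginibre matrices, as shown by Akemann and Strahov \cite{AS} and, for induced ensembles, by Akemann, Ipsen and Strahov \cite{AIS}. Those papers study hole and overcrowding probabilities; see \cite{APS} for gap probabilities in the chiral ensemble and \cite{JQ} for an application to spectral radii. The change of measure is Cram\'er's exponential tilting \cite[Section 2.2]{DZ}. The passage from single variables to extremes, by a union bound or a product, is the same as in \cite{MW}. Our contribution is the uniform estimate of Lemma \ref{tail} and the integral form of its exponent. They replace the Bessel expansions, the analysis of the saddle point and the asymptotic summations of \cite{MW}.
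\end{rmk}

Section 2 contains three lemmas, and Section 3 derives the theorems from them. The only results quoted without proof are \eqref{bessel} and Stirling's formula.

\section{Preliminaries}

From now on, $c$, $C$ and the constants implied by $O(\cdot)$ are positive and absolute. We write $s_+=\max(s,0)$ and
$$\rho_a(s)=\frac1s+\frac1{s+a}\le\frac2s,\qquad s>0,\quad a\in[0,\infty].$$
Let $G_a$ and $G'_a$ denote gamma variables with density $y^{a-1}e^{-y}/\Gamma(a)$. For real $j\ge1$ set
$$W_j=G_jG'_{j+v},$$
with independent factors. Since shapes add when independent gamma variables are added, $W_j$ is stochastically increasing in $j$.

The first lemma is known \cite{Kostlan, AIS, CJQ}. We include its proof for completeness.

\begin{lem}\label{kostlan}
Let $W_1,\dots,W_n$ be independent. Under \eqref{density}, the sets $\{n^2|\zeta_j|^4:1\le j\le n\}$ and $\{W_1,\dots,W_n\}$ have the same law.
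\end{lem}

\begin{proof}
The map $z\mapsto nz^2$ sends the right half-plane bijectively onto a slit plane, with Jacobian $4n^2|z|^2$. Hence the points $w_j=n\zeta_j^2$ have density proportional to
$$\big|\det(w_j^{i-1})_{i,j\le n}\big|^2\prod_{j=1}^n|w_j|^vK_v(2|w_j|)$$
on $\mathbb C^n$. Write $w_j=\sqrt{t_j}\,e^{\mathrm i\theta_j}$, expand the determinant and integrate over the angles. The cross terms vanish, so $(t_1,\dots,t_n)$ has density proportional to
$$\sum_{\sigma\in S_n}\prod_{j=1}^nt_j^{\sigma(j)-1+v/2}K_v(2\sqrt{t_j}).$$
By \eqref{bessel}, the density of $W_j$ is
$$\frac{t^{j-1}}{\Gamma(j)\Gamma(j+v)}\int_0^\infty y^{v-1}e^{-y-t/y}\,dy=\frac{2\,t^{j-1+v/2}K_v(2\sqrt t)}{\Gamma(j)\Gamma(j+v)} .$$
Thus $(t_1,\dots,t_n)$ has the law of $(W_1,\dots,W_n)$ listed in uniformly random order.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{tail}
For all $v\ge0$, $N\ge2$ and real $j,k\in[1,N]$,
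\begin{align}
-\log\PP\big(W_j\ge k(k+v)\big)&=\int_0^k(s-j)_+\,\rho_v(s)\,ds+O(\log N),\label{up}\\
-\log\PP\big(W_j\le k(k+v)\big)&=\int_k^\infty(j-s)_+\,\rho_v(s)\,ds+O(\log N).\label{down}
\end{align}
\end{lem}

\begin{proof}
Call the two probabilities $p_+(j)$ and $p_-(j)$. Put $\phi(u)=e^u-1-u$ and $m_a=a^ae^{-a}/\Gamma(a)$. By Stirling's formula, $c\sqrt a\le m_a\le C\sqrt a$ for $a\ge1$. For $b>0$, the density of $\log(G_a/b)$ at $u\in\mathbb R$ is
\begin{equation}\label{loggamma}
\frac{b^a}{\Gamma(a)}e^{au-be^u}=m_a\exp\Big(-\int_a^b\frac{s-a}s\,ds+(a-b)u-b\phi(u)\Big).
\end{equation}
Taking $a=b$ shows that $\int_{\mathbb R}e^{-b\phi(u)}du=1/m_b$. Taking $(a,b)=(j,k)$ and $(a,b)=(j+v,k+v)$ gives
\begin{equation}\label{tilt}
p_\pm(j)=m_jm_{j+v}\,e^{-H}\iint_{\pm(u+w)\ge0}e^{(j-k)(u+w)}\,e^{-k\phi(u)-(k+v)\phi(w)}\,du\,dw,
\end{equation}
where $H=\int_j^k(s-j)\rho_v(s)\,ds$.

Fix a sign, and suppose first that $\pm(k-j)\ge0$. Then $H$ is the integral in the statement, and $e^{(j-k)(u+w)}\le1$ on the domain of \eqref{tilt}. Therefore
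$$p_\pm(j)\le\frac{m_jm_{j+v}}{m_km_{k+v}}\,e^{-H}\le CNe^{-H}.$$
For a lower bound, keep only the rectangle
$$0\le\pm u\le\frac1N,\qquad 0\le\pm w\le\frac1{N\sqrt{1+v}} .$$
On it $|(j-k)(u+w)|\le2$. Also $k\phi(u)\le1$ and $(k+v)\phi(w)\le1$, because $\phi(t)\le t^2$ for $|t|\le1$ and $k+v\le N(1+v)$. Hence
$$p_\pm(j)\ge\frac{e^{-4}\,m_jm_{j+v}}{N^2\sqrt{1+v}}\,e^{-H}\ge cN^{-2}e^{-H}.$$
This settles the first case, which includes $j=k$.

If $\pm(k-j)<0$, the integral in the statement is zero, and stochastic monotonicity gives $1\ge p_\pm(j)\ge p_\pm(k)\ge cN^{-2}$.
\end{proof}

It remains to write the rate functions as integrals of the same kind. The number $\kappa=\kappa_a(x)$ is the positive solution of
\begin{equation}\label{kappa}
\kappa\,\frac{\kappa+a}{1+a}=x^2,\qquad\text{or equivalently}\qquad\int_1^\kappa\rho_a(s)\,ds=2\log x,
\end{equation}
where the fraction is read as $1$ if $a=\infty$. This fraction lies between $1$ and $\kappa$, so
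\begin{equation}\label{between}
\min(x,x^2)\le\kappa_a(x)\le\max(x,x^2).
\end{equation}

\begin{lem}\label{rates}
For $a\in[0,\infty]$ and $\kappa=\kappa_a(x)$,
\begin{align*}
I_a^{(r)}(x)&=\int_1^\kappa(s-1)\rho_a(s)\,ds,&&x\ge1,\\
I_a^{(l)}(x)&=\frac12\int_\kappa^1(1-s)^2\rho_a(s)\,ds,&&0<x\le1,\\
\widehat J_a(x)&=\frac12\int_0^\kappa\big(s^2-(s-1)_+^2\big)\rho_a(s)\,ds,&&x>0.
\end{align*}
For fixed $x$, each of these is continuous in $a\in[0,\infty]$.
\end{lem}

\begin{proof}
The integrals are continuous in $a\in[0,\infty]$ by dominated convergence, so we may assume $0<a<\infty$. Integrate the identities
\begin{align*}
(s-1)\rho_a(s)&=2-\rho_a(s)-\frac a{s+a},\\
(1-s)^2\rho_a(s)&=2s-4-a+\rho_a(s)+\frac{a^2+2a}{s+a},\\
s^2\rho_a(s)&=2s-a+\frac{a^2}{s+a},
\end{align*}
using \eqref{kappa} for the terms $\rho_a(s)$. This gives the first two formulas, and the third for $x<1$. For $x\ge1$, split the third integral at $s=1$. It becomes
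$$\frac{1-a}2+\frac{a^2}2\log\Big(1+\frac1a\Big)+I_a^{(r)}(x)+\log x,$$
which is $\widehat J_a(x)$.
\end{proof}

\section{Proofs of the theorems for arbitrary $v$}

All four theorems follow from one estimate at finite $n$.

\begin{lem}\label{uniform}
For all $n\ge2$, $v\ge0$ and $n^{-1/2}\le y\le n^{1/2}$, with $\alpha_n=v/n$,
\begin{align}
-\log\PP(X_{(n)}\ge y)&=nI^{(r)}_{\alpha_n}(y)+O(\log n)&&\text{if }y\ge1,\label{A}\\
-\log\PP(X_{(n)}\le y)&=n^2I^{(l)}_{\alpha_n}(y)+O(n\log n)&&\text{if }y\le1,\label{B}\\
-\log\PP(X_{(1)}\ge y)&=n^2\widehat J_{\alpha_n}(y)+O(n\log n).\label{C}
\end{align}
\end{lem}

\begin{proof}
Put $k=n\kappa_{\alpha_n}(y)$ and $t=k(k+v)$. By \eqref{kappa}, $t=n(n+v)y^2$. By \eqref{between}, $1\le k\le n^2$, so Lemma \ref{tail} applies with $N=n^2$. Lemma \ref{kostlan} and stochastic monotonicity give
\begin{gather*}
\PP(W_n\ge t)\le\PP(X_{(n)}\ge y)\le n\,\PP(W_n\ge t),\\
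\PP(X_{(n)}\le y)=\prod_{j=1}^n\PP(W_j\le t),\qquad\PP(X_{(1)}\ge y)=\prod_{j=1}^n\PP(W_j\ge t).
\end{gather*}
By \eqref{up} and \eqref{down}, the left sides of \eqref{A}--\eqref{C} are therefore equal, within the stated errors, to
$$\int_n^k(s-n)\rho_v(s)\,ds,\quad\int_k^n\sum_{j=1}^n(j-s)_+\,\rho_v(s)\,ds,\quad\int_0^k\sum_{j=1}^n(s-j)_+\,\rho_v(s)\,ds.$$
A monotone function $f$ satisfies $|\sum_{j=1}^nf(j)-\int_0^nf|\le|f(n)-f(0)|$. Hence
\begin{align*}
\sum_{j=1}^n(j-s)_+&=\frac{(n-s)^2}2+O(n),&&0\le s\le n,\\
\sum_{j=1}^n(s-j)_+&=\frac{s^2-(s-n)_+^2}2+O(\min(s,n)),&&s\ge0.
\end{align*}
Since $\rho_v(s)\le2/s$ and $1\le k\le n^2$, each error term contributes $O(n\log n)$ to its integral. Finally, replace $s$ by $ns$, note that $n\rho_v(ns)=\rho_{\alpha_n}(s)$, and apply Lemma \ref{rates}.
\end{proof}

\subsection{Proof of Theorems \ref{T1} and \ref{T2}}
Take $y=x$ in Lemma \ref{uniform}. Divide \eqref{A} by $n$, and divide \eqref{B} and \eqref{C} by $n^2$. The limits follow from $\alpha_n\to\alpha$ and the continuity in Lemma \ref{rates}. \qed

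\subsection{Proof of Theorem \ref{T3}}
Put $y_n=1\pm l_nx$ and $\kappa_n=\kappa_{\alpha_n}(y_n)$. By \eqref{between}, $\kappa_n\to1$. Hence, uniformly for $s$ between $1$ and $\kappa_n$,
$$\rho_{\alpha_n}(s)\longrightarrow r:=\frac{2+\alpha}{1+\alpha}\in[1,2].$$
The second form of \eqref{kappa} gives $|\kappa_n-1|\sim2l_nx/r$. For the plus and the minus sign respectively, Lemma \ref{rates} now yields
$$I^{(r)}_{\alpha_n}(y_n)\sim\frac r2(\kappa_n-1)^2\sim\frac{2l_n^2x^2}r,\qquad I^{(l)}_{\alpha_n}(y_n)\sim\frac r6(1-\kappa_n)^3\sim\frac{4l_n^3x^3}{3r^2}.$$
The hypotheses say that $\log n\ll nl_n^2$ in the first case and $n\log n\ll n^2l_n^3$ in the second. So the errors in \eqref{A} and \eqref{B} are negligible. \qed

\subsection{Proof of Theorem \ref{T4}}
Put $y_n=l_nx$, where $l_n=\alpha_n$ in the case of \eqref{mincrit}, and let $\kappa_n=\kappa_{\alpha_n}(y_n)$. In every case $n^{-1/2}\ll y_n\ll1$, and $n\log n$ is negligible against the normalization ($n^2l_n^2$, $v^2$ or $n^2l_n^4$). By \eqref{C}, it suffices to find the asymptotics of $\widehat J_{\alpha_n}(y_n)$. By \eqref{between}, $\kappa_n\to0$, so for large $n$ Lemma \ref{rates} gives
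\begin{equation}\label{small}
\widehat J_{\alpha_n}(y_n)=\frac{\kappa_n^2}2\int_0^1\Big(s+\frac{s^2}{s+\alpha_n/\kappa_n}\Big)ds,\qquad\kappa_n(\kappa_n+\alpha_n)=(1+\alpha_n)y_n^2 .
\end{equation}

In both cases where \eqref{minquad} is claimed, $\alpha_n\ll y_n$. Then $\kappa_n\sim y_n$ and $\alpha_n/\kappa_n\to0$, so $\widehat J_{\alpha_n}(y_n)\sim l_n^2x^2/2$.

For \eqref{mincrit}, we have $y_n=\alpha_nx$ and $\alpha_n\to0$. Thus $\kappa_n/\alpha_n$ tends to the positive root $b=(\sqrt{1+4x^2}-1)/2$ of $b(b+1)=x^2$. By \eqref{small},
$$\frac{n^2}{v^2}\widehat J_{\alpha_n}(y_n)\longrightarrow\frac{b^2-b+\log(1+b)}2 .$$
This proves \eqref{mincrit}, because $b^2-b=1+x^2-\sqrt{1+4x^2}$.

Finally, let $\alpha\in(0,\infty]$. Then $\alpha_n/\kappa_n\to\infty$ and $\kappa_n\sim(1+1/\alpha)y_n^2$, so
$$\widehat J_{\alpha_n}(y_n)\sim\frac{\kappa_n^2}4\sim\frac{(1+\alpha)^2}{4\alpha^2}\,l_n^4x^4 .$$
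This proves (3). \qed

\end{document}
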